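# A Short Energy Proof of the ASGD Risk Bound in Linear Regression under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated stochastic gradient descent (ASGD) with step decay satisfies a last-iterate target risk bound in linear regression under covariate shift. The known proof combines operator recursions for covariance matrices with a case-by-case spectral analysis of non-commuting momentum matrices. This paper gives a short, self-contained proof in two steps. First, one quadratic identity controls the noiseless iteration for every eigenvalue and across all stages. Second, one scalar inequality controls the fourth-moment noise. The proof covers the whole original parameter range, and each variance term is smaller by a logarithmic factor than in the original theorem statement.

## 1 Introduction

Under covariate shift, a model is trained on one input distribution and tested on another. Training commonly uses momentum and a step size that drops in stages. The paper *Generalization Analysis of SGD in Linear Regression under Covariate Shift: A View from Preconditioning* (Anonymous), called the source paper below, bounds the target risk of this procedure. That bound, its Theorem 6, underlies its preconditioning interpretation and its optimality results.

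The proof in the source paper takes 27 lemmas and imports further results from Jain et al. (2018) and Li et al. (2024). It distinguishes three regimes for the roots of the momentum matrix, computes stationary covariances and compares them between stages, and introduces auxiliary matrix recursions for the fourth moment. This suggests a question:

*Can momentum and step decay be analyzed without computing the spectrum or the stationary covariance of the iteration?*

We show that they can.

(1) **One energy.** In a source eigendirection with eigenvalue $\lambda$, let $w,v$ be the errors of the two ASGD sequences. In stage $\ell$ we use
$$V=v^2+\Big(1+\frac{1-\beta}{\beta}\,\gamma_\ell\lambda\Big)w^2 .$$
The weight makes the decrease of $V$ in a noiseless step a sum of two squares. Lowering the step size only lowers $V$, so a change of stage costs nothing.

(2) **One noise level.** We write the error as its mean plus a sum of orthogonal martingale terms. It then suffices to bound the total noise level in a stage. The largest such total, $N$, satisfies $N\le K\bar\sigma^2+N/2$, where $K$ is the stage length and $\bar\sigma^2$ is explicit.

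The proof has four lemmas and uses no result from the source paper or the SGD literature. Section 4 states the bounds and Appendix A proves them.

## 2 Related Work

**Step Decay and Momentum in Linear Regression.** The theorem reproved here is due to the source paper, and a bound of the same form appears in Liu et al. (2025). These are the closest works. The algorithm is that of Jain et al. (2018), studied in high dimension by Li et al. (2024). Ge et al. (2019) and Wu et al. (2022a) analyze step decay without momentum, and Wu et al. (2022b) do so under covariate shift. Pan et al. (2024) and Zhang et al. (2024) treat the heavy ball method with step decay by estimating products of $2\times2$ matrices, assuming an a priori bound on the noise covariance.

**Energy Functions.** Adding a function value to a squared distance is the classical way to analyze Nesterov's method (see Wilson et al., 2021). For strongly convex least squares, Jain et al. (2018) use a potential that is a weighted sum of $w^2$ and $v^2$ in each eigendirection. Aybat et al. (2019) use stage-dependent Lyapunov functions for a restarted accelerated method. Our energy belongs to this family. Its particular weight works for arbitrarily small eigenvalues and needs no restart.

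**Scalar Recursions for the Risk.** Treating multiplicative noise as feedback in a scalar Volterra or renewal relation is also an established idea. Varre and Flammarion (2022) and Wang et al. (2026) use it for momentum methods, and Appendix A.3 of arXiv:2612.08755 uses it with martingale orthogonality for constant-step SGD. Summing the risk over time and absorbing the feedback appears in Zou et al. (2021) and in the simplified analysis of Meterez et al. (2025). We apply these ideas stage by stage and derive every kernel estimate from the energy.

## 3 Problem Formulation and Preliminaries

**Notations.** We write $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^\top\mathbf A\mathbf x$, and $\|\mathbf A\|$ is the spectral norm. The vector $\mathbf x_{j:k}$ keeps coordinates $j+1,\dots,k$ of $\mathbf x$ and is zero elsewhere. The matrix $\mathbf A_{j:k}$ keeps the corresponding principal block of $\mathbf A$.

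### 3.1 Linear Regression under Covariate Shift

The learner receives i.i.d. source samples $(\mathbf x_t,y_t)\in\mathbb R^d\times\mathbb R$. The source and target inputs have second-moment matrices $\mathbf S$ and $\mathbf T$. We choose coordinates in which $\mathbf S=\operatorname{diag}\{\lambda_i\}_{i=1}^d$ with $\lambda_1\ge\dots\ge\lambda_d\ge0$. The matrix $\mathbf T\succeq\mathbf O$ is arbitrary, with diagonal entries $t_{ii}$. The target excess risk of $\mathbf w$ is measured by $\|\mathbf w-\mathbf w^*\|_{\mathbf T}^2$.

### 3.2 Assumptions

The class $\mathcal P(W_{\mathbf M},\mathbf S,\mathbf T)$ consists of the problems satisfying the four assumptions of the source paper.

**Assumption 1.** $y=\mathbf x^\top\mathbf w^*+\epsilon$, with $\mathbb E[\epsilon\mid\mathbf x]=0$ and $\mathbb E[\epsilon^2\mid\mathbf x]\le\sigma^2$.

**Assumption 2.** $\|\mathbf w^*\|_{\mathbf M}^2\le1$ for a given positive definite $\mathbf M$.

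**Assumption 3.** $\|\mathbf w^*\|_{\mathbf S}^2\le c$ for a constant $c$.

**Assumption 4.** For a constant $\psi\ge1$, the source inputs satisfy $\mathbb E[\mathbf x\mathbf x^\top\mathbf A\mathbf x\mathbf x^\top]\preceq\psi\operatorname{tr}(\mathbf S\mathbf A)\mathbf S$ for all $\mathbf A\succeq\mathbf O$.

## 4 ASGD Target Excess Risk Upper Bound

ASGD starts from a deterministic $\mathbf w_0=\mathbf v_0$ and runs $L$ stages of $K$ steps. Stage $\ell$ consists of the steps $I_\ell=\{(\ell-1)K+1,\dots,\ell K\}$ and uses $\delta_\ell=\delta/4^{\ell-1}$ and $\gamma_\ell=\gamma/4^{\ell-1}$. With the source paper's choice $\alpha=1/(1+\beta)$, step $t\in I_\ell$ is
$$
\begin{aligned}
\mathbf u_{t-1}&=\frac{\mathbf w_{t-1}+\beta\mathbf v_{t-1}}{1+\beta},&
\mathbf g_t&=(\mathbf x_t^\top\mathbf u_{t-1}-y_t)\mathbf x_t,\\
\mathbf w_t&=\mathbf u_{t-1}-\delta_\ell\mathbf g_t,&
\mathbf v_t&=\beta\mathbf u_{t-1}+(1-\beta)\mathbf v_{t-1}-\gamma_\ell\mathbf g_t .
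\end{aligned}\tag{1}
$$
The output is $\mathbf w^{\rm SGD}=\mathbf w_{KL}$.

**Parameter Choice.** For $n\ge16$ samples, take $L=\log_2n$ and $K=n/L$. Rounding is treated in Section A.1.2. For an integer $\tilde\kappa\ge1$, put $\Lambda=\sum_{i>\tilde\kappa}\lambda_i$. Display (8) of the source paper, with the constants of its Appendix A.1.3, prescribes
$$
\frac{64\tilde\kappa\ln n\log_2n}{n\Lambda}\le\delta\le\frac1{2188\psi\ln n\operatorname{tr}\mathbf S},\qquad
\delta\le\gamma\le\frac1{2188\psi\Lambda\ln n},\qquad
\beta=\frac{\delta}{4376\psi\tilde\kappa\gamma\ln n}.\tag{2}
$$

**Theorem 1 (Upper Bound of ASGD).** *Suppose that $\mathbf M$ commutes with $\mathbf S$, $n\ge16$, $\mathbf w_0=\mathbf 0$, and (2) holds. Let*
$$k^*=\max\Big\{k:\lambda_k>\frac{32(\ln n)^2}{(\gamma+\delta)n\ln2}\Big\},\qquad \mathbf T'_{k^*:d}=\mathbf M^{-1/2}\mathbf T_{k^*:d}\mathbf M^{-1/2},$$
*with $k^*=0$ if the set is empty. For every problem in $\mathcal P(W_{\mathbf M},\mathbf S,\mathbf T)$,*
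$$
\mathbb E\|\mathbf w^{\rm SGD}-\mathbf w^*\|_{\mathbf T}^2\le
\underbrace{20(\sigma^2+2\psi c)\Big[600\sum_{i\le k^*}\frac{t_{ii}}{K\lambda_i}+K\gamma^2\sum_{i>k^*}\lambda_it_{ii}\Big]}_{\text{Effective Variance}}
+\underbrace{4\|\mathbf T'_{k^*:d}\|}_{\text{Effective Bias}} .\tag{3}
$$

Theorem 6 of the source paper has $(\ln n)^2/n$ in place of $1/K$ and $n(\gamma+\delta)^2$ in place of $K\gamma^2$. It therefore follows from (3), with a logarithm to spare in both terms. The rates in (3) match the finer ones stated in that paper's appendix and in Liu et al. (2025).

**Remark 1 (The prefactor).** Display (9) of the source paper shows only $\sigma^2$ and leaves the constants $c,\psi$ to the symbol $\lesssim$. Its proof also adds a signal term to $\sigma^2$ in (67), and the factor $\psi$ is the one in its (26). Some signal term is necessary. Without it the bound would vanish when $\sigma=0$ and $k^*=d$, whereas for $\gamma=\delta$ the mean error $-\prod_\ell(\mathbf I-\delta_\ell\mathbf S)^K\mathbf w^*$ is nonzero whenever $\mathbf w^*\neq\mathbf 0$.

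We deduce Theorem 1 from an instance bound that needs less than (2). It requires, for some integer $\tilde\kappa\ge1$,
$$
0<\delta\le\gamma,\qquad 2\le K\le2^L,\qquad K\beta\ge8\ln K,\qquad
\psi\Big(\delta\operatorname{tr}\mathbf S+\tilde\kappa\frac{\beta\gamma}{\delta}+\gamma\Lambda\Big)\le\frac1{500}.\tag{4}
$$

**Theorem 2 (Instance Upper Bound).** *Suppose that Assumptions 1 and 4 and condition (4) hold. Put $\bar\sigma^2=\sigma^2+2\psi\|\mathbf w_0-\mathbf w^*\|_{\mathbf S}^2$. Then*
$$
\mathbb E\|\mathbf w^{\rm SGD}-\mathbf w^*\|_{\mathbf T}^2\le\|A(\mathbf S)(\mathbf w_0-\mathbf w^*)\|_{\mathbf T}^2+20\bar\sigma^2\sum_{i:\lambda_i>0}t_{ii}\min\Big\{K\gamma^2\lambda_i,\frac{576}{K\lambda_i}\Big\}.\tag{5}
$$
*Here $A$ is a polynomial determined by the algorithm's parameters. It satisfies $A(\lambda_i)^2\le2$ for all $i$, and $A(\lambda_i)^2\le K^{-2}$ whenever $K\gamma\lambda_i\ge16\ln K$.*

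The proof follows the effect of a single noise term through time. During the stage in which it enters and the next one, its total effect is bounded by the energy it dissipates. After that, it has been contracted for at least one full stage, and what remains sums geometrically over the stages. This one geometric sum bounds both the long-range feedback and the final variance.

## 5 Conclusion

The target risk bound for ASGD with step decay follows from one quadratic identity and martingale orthogonality. The energy is monotone in the step size, so the non-commutativity of the stages plays no role. The same proof shows that the factors $1/\ln n$ in the upper limits on the step sizes can be dropped, as in (4).

## References

Anonymous. Generalization analysis of SGD in linear regression under covariate shift: A view from preconditioning. Manuscript under double-blind review.

N. S. Aybat, A. Fallah, M. Gürbüzbalaban, and A. Ozdaglar. A universally optimal multistage accelerated stochastic gradient method. *NeurIPS*, 2019.

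R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. *NeurIPS*, 2019.

P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.

X. Li, Y. Deng, J. Wu, D. Zhou, and Q. Gu. Risk bounds of accelerated SGD for overparameterized linear regression. *ICLR*, 2024.

Y. Liu, H. Zhang, Q. Chen, and C. Fang. Optimal algorithms in linear regression under covariate shift: On the importance of precondition. arXiv:2502.09047, 2025.

A. Meterez, D. Morwani, C.-A. Oncescu, J. Wu, C. Pehlevan, and S. Kakade. A simplified analysis of SGD for linear regression with weight averaging. arXiv:2506.15535, 2025.

R. Pan, Y. Liu, X. Wang, and T. Zhang. Accelerated convergence of stochastic heavy ball method under anisotropic gradient noise. *ICLR*, 2024.

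*Preconditioning and momentum are all you need for high-dimensional linear regression.* arXiv:2612.08755, 2026.

A. Varre and N. Flammarion. Accelerated SGD for non-strongly-convex least squares. *COLT*, 2022.

J.-N. Wang, Z. Huang, K. Li, Z. Wang, and L. Wu. Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728, 2026.

A. C. Wilson, B. Recht, and M. I. Jordan. A Lyapunov analysis of accelerated methods in optimization. *JMLR*, 2021.

J. Wu, D. Zou, V. Braverman, Q. Gu, and S. Kakade. Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. *ICML*, 2022a.

J. Wu, D. Zou, V. Braverman, Q. Gu, and S. Kakade. The power and limitation of pretraining-finetuning for linear regression under covariate shift. *NeurIPS*, 2022b.

H. Zhang, Y. Liu, Q. Chen, and C. Fang. The optimality of (accelerated) SGD for high-dimensional quadratic optimization. arXiv:2409.09745, 2024.

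D. Zou, J. Wu, V. Braverman, Q. Gu, and S. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. *COLT*, 2021.

## A Proofs of the Upper Bounds in Section 4

- Section A.1 reduces the risk to deterministic scalar responses and checks the parameters.
- Section A.2 states two bounds on these responses and uses them to control the noise.
- Section A.3 proves the theorems.
- Section A.4 proves the energy lemma. Sections A.5 and A.6 deduce the two response bounds from it.

### A.1 Preliminaries

#### A.1.1 Bias-Variance Decomposition

Put $\boldsymbol\Delta=\mathbf w_0-\mathbf w^*$ and
$$\boldsymbol\xi_t=\mathbf g_t-\mathbf S(\mathbf u_{t-1}-\mathbf w^*),\qquad \nu_t=\sigma^2+\psi\,\mathbb E\|\mathbf u_{t-1}-\mathbf w^*\|_{\mathbf S}^2 .$$
We have $\mathbf g_t=\mathbf x_t\mathbf x_t^\top(\mathbf u_{t-1}-\mathbf w^*)-\epsilon_t\mathbf x_t$. Given the past, $\boldsymbol\xi_t$ thus has mean zero, and its covariance is at most the second moment of $\mathbf g_t$. The cross term in that second moment vanishes by Assumption 1. Assumptions 1 and 4 then give
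$$\mathbb E[\boldsymbol\xi_t\boldsymbol\xi_t^\top]\preceq\nu_t\mathbf S .\tag{6}$$
By induction on $t$, every $\nu_t$ is finite.

Fix an eigenvalue $\lambda>0$ of $\mathbf S$, and set $h_\ell=\delta_\ell\lambda$ and $p_\ell=\gamma_\ell\lambda$. A *noiseless step* in stage $\ell$ maps $(w,v)\in\mathbb R^2$ to $(w^+,v^+)$ by
$$u=\frac{w+\beta v}{1+\beta},\qquad w^+=(1-h_\ell)u,\qquad v^+=(\beta-p_\ell)u+(1-\beta)v .\tag{7}$$
We use two kinds of noiseless trajectory.

- Start from $(1,1)$ at time $0$. Let $a_t(\lambda)$ be the value of $u$ in step $t$, and let $A(\lambda)$ be the final value of $w$.
- Start from $(h_j,p_j)$ at a time $s\in I_j$. Let $b_{t,s}(\lambda)$ be the value of $u$ in step $t>s$, and let $B_s(\lambda)$ be the final value of $w$.

If $\lambda_i=0$, then coordinate $i$ of $\mathbf x_t$ vanishes almost surely and that coordinate of the iterates never moves. This agrees with $A(0)=1$. We omit such coordinates from all noise terms.

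In coordinate $i$, step $s\in I_j$ of (1) acts on the error pair by applying (7) and subtracting $(h_j,p_j)\,\xi_{s,i}/\lambda_i$. By linearity,
$$
(\mathbf u_{t-1}-\mathbf w^*)_i=a_t(\lambda_i)\Delta_i-\sum_{s<t}\frac{b_{t,s}(\lambda_i)}{\lambda_i}\xi_{s,i},\qquad
\mathbf w^{\rm SGD}-\mathbf w^*=A(\mathbf S)\boldsymbol\Delta-\sum_s\mathbf D_s\boldsymbol\xi_s,
$$
where $\mathbf D_s=\operatorname{diag}\{B_s(\lambda_i)/\lambda_i\}$. The coefficients are deterministic, and the $\boldsymbol\xi_s$ are centered and uncorrelated across times. Hence (6) yields
$$\nu_t\le\sigma^2+\psi\sum_i\lambda_ia_t(\lambda_i)^2\Delta_i^2+\psi\sum_i\sum_{s<t}\nu_s\,b_{t,s}(\lambda_i)^2,\tag{8}$$
$$\mathbb E\|\mathbf w^{\rm SGD}-\mathbf w^*\|_{\mathbf T}^2\le\|A(\mathbf S)\boldsymbol\Delta\|_{\mathbf T}^2+\sum_i\frac{t_{ii}}{\lambda_i}\sum_s\nu_sB_s(\lambda_i)^2 .\tag{9}$$
For (9) we used $\mathbb E\|\mathbf D_s\boldsymbol\xi_s\|_{\mathbf T}^2\le\nu_s\operatorname{tr}(\mathbf T\mathbf D_s\mathbf S\mathbf D_s)$. Only the diagonal of $\mathbf T$ appears because $\mathbf D_s\mathbf S\mathbf D_s$ is diagonal.

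#### A.1.2 Parameter Choice

**Condition (2) implies (4).** The left side of the last inequality in (4) is at most $\frac1{2188}+\frac1{4376}+\frac1{2188}<\frac1{500}$. Put $K_0=n/\log_2n$. The upper limit on $\gamma$ and the lower limit on $\delta$ give
$$\beta\ge\frac{\delta\Lambda}{2\tilde\kappa}\ge\frac{32\ln n}{K_0}.$$
Moreover,
$$4\le K\le n/4\le2^L,\qquad K\ln n/K_0\ge\ln K,\tag{10}$$
so (4) follows. The relations (10) are immediate when $K=K_0$. They also hold for the rounded values $L=\lfloor\log_2n\rfloor$ and $K=\lfloor n/L\rfloor$. Indeed, $K\ge K_0-1$ and $K_0\ge\ln n$ for $n\ge16$, so $K\ln n/K_0\ge\ln n-1\ge\ln(n/4)$.

The source paper's appendix prints the upper limit on $\gamma$ without the factor $\ln n$, and works under its inequality (29), which gives $K_0\beta\ge8\ln n$. That version also implies (4), so Theorem 1 covers it too.

**Consequences of (4).** From now on assume (4), and write
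$$\rho=\frac{1-\beta}{\beta},\qquad\mu=\frac{\beta\gamma}{\delta},\qquad\tau=\frac{24}K,\qquad\theta(\lambda)=\delta\lambda+\min\{\gamma\lambda,\mu\}.$$
Then $\beta\le\mu\le1/500$. Thus $K\ge4000\ln2>e^4$, and so $K\beta\ge32$. For every positive eigenvalue and every stage,
$$h_\ell\le\min\{p_\ell,1\},\qquad p_\ell=\frac{\mu}{1-\beta}\,\rho h_\ell\le\frac{\rho h_\ell}2\le\frac K{64},\qquad\rho\le\frac K{32},\qquad\tau\le\mu .\tag{11}$$
Bounding the minimum in $\theta(\lambda_i)$ by $\mu$ for $i\le\tilde\kappa$ and by $\gamma\lambda_i$ otherwise, we also get
$$\psi\sum_i\theta(\lambda_i)\le\frac1{500}.\tag{12}$$

### A.2 Proof Outline

The next two lemmas concern a fixed eigenvalue $\lambda>0$. They are deterministic, and are proved in Sections A.5 and A.6.

**Lemma 1 (Response to noise).** *There are numbers $F_1,\dots,F_L\ge0$, depending on $\lambda$, such that:*

1. *For $s\in I_j$, the sum of $b_{t,s}^2$ over the steps $t>s$ of stages $j$ and $j+1$ is at most $65\,\theta(\lambda)$.*
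2. *For $s\in I_j$, we have $b_{t,s}^2\le F_j$ for all $t$ after stage $j+1$, and $B_s^2\le2F_j$.*
3. $\sum_jF_j\le5\min\{\gamma\lambda,\tau\}^2$.

**Lemma 2 (Response to the initial error).** *We have $a_t^2\le2$ for all $t$, and $A^2\le2$. If $K\gamma\lambda\ge16\ln K$, then $A^2\le K^{-2}$.*

These bounds control the fourth-moment noise.

**Lemma 3 (Noise per stage).** *The quantity $N=\max_\ell\sum_{t\in I_\ell}\nu_t$ is at most $2K\bar\sigma^2$.*

*Proof.* Fix a stage $\ell$ and an eigenvalue $\lambda$, and group the times $s$ by their stage $j$. Apply part 1 of Lemma 1 for $j\in\{\ell-1,\ell\}$ and part 2 for $j\le\ell-2$:
$$\sum_{t\in I_\ell}\sum_{s<t}\nu_sb_{t,s}^2=\sum_{j\le\ell}\sum_{s\in I_j}\nu_s\sum_{t\in I_\ell,\,t>s}b_{t,s}^2\le N\Big(130\,\theta(\lambda)+K\sum_jF_j\Big).$$
By part 3 and $\tau\le\mu$, we have $K\sum_jF_j\le120\min\{\gamma\lambda,\tau\}\le120\,\theta(\lambda)$. Now sum (8) over a stage attaining $N$. Lemma 2 and (12) give
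$$N\le K\bar\sigma^2+250N\psi\sum_i\theta(\lambda_i)\le K\bar\sigma^2+N/2 .$$
Since $N$ is finite, the claim follows. ∎

### A.3 Proofs of Theorems 1 and 2

*Proof of Theorem 2.* By Lemmas 1 and 3,
$$\sum_s\nu_sB_s(\lambda_i)^2\le2N\sum_jF_j\le20K\bar\sigma^2\min\{\gamma\lambda_i,24/K\}^2 .$$
Substituting into (9) gives (5). The bounds on $A$ are Lemma 2 together with $A(0)=1$. ∎

*Proof of Theorem 1.* By Section A.1.2, Theorem 2 applies, with $\bar\sigma^2\le\sigma^2+2\psi c$. In the minimum in (5), take the second entry for $i\le k^*$ and the first for $i>k^*$. It remains to bound
$$\|A(\mathbf S)\mathbf w^*\|_{\mathbf T}^2\le2\|A(\mathbf S)\mathbf w^*_{0:k^*}\|_{\mathbf T}^2+2\|A(\mathbf S)\mathbf w^*_{k^*:d}\|_{\mathbf T}^2 .$$

For $i\le k^*$ we have $\gamma\lambda_i\ge(\gamma+\delta)\lambda_i/2>16\ln n/K_0$, so $K\gamma\lambda_i\ge16\ln K$ by (10). The triangle and Cauchy–Schwarz inequalities give
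$$\|A(\mathbf S)\mathbf w^*_{0:k^*}\|_{\mathbf T}^2\le\frac1{K^2}\Big(\sum_{i\le k^*}\sqrt{t_{ii}}\,|w_i^*|\Big)^2\le\frac c{K^2}\sum_{i\le k^*}\frac{t_{ii}}{\lambda_i}.$$
Twice this quantity is absorbed by raising the constant $576$ to $600$.

For the other part, $\mathbf M^{1/2}$ commutes with $A(\mathbf S)$. Therefore
$$\|A(\mathbf S)\mathbf w^*_{k^*:d}\|_{\mathbf T}^2=\|A(\mathbf S)\mathbf w^*\|_{\mathbf T_{k^*:d}}^2=\|A(\mathbf S)\mathbf M^{1/2}\mathbf w^*\|_{\mathbf T'_{k^*:d}}^2\le2\|\mathbf T'_{k^*:d}\|,$$
by $\|A(\mathbf S)\|^2\le2$ and Assumption 2. This proves (3). ∎

### A.4 Properties of the Momentum Step

Define $V_p(w,v)=v^2+(1+\rho p)w^2$.

**Lemma 4 (Energy).** *Consider a step (7), and write $h=h_\ell$, $p=p_\ell$, $V=V_p(w,v)$ and $V^+=V_p(w^+,v^+)$. Then*

(a) $(1+\rho p/2)\,u^2\le V$;

(b) $p\,(2+\rho h/2)\,u^2\le V-V^+$;

(c) $V^+\le(1-\min\{\beta/2,\,p/4\})\,V$.

*Proof.* Put $z=v-u$. Then
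$$w=u-\beta z,\qquad v=u+z,\qquad v^+=(1-p)u+(1-\beta)z .$$
Since $\beta\rho=1-\beta$, both $V$ and $(v^+)^2$ have the cross term $2(1-\beta)(1-p)uz$. Comparing the square terms gives the identity
$$V=(v^+)^2+(1+\rho p+2p-p^2)\,u^2+\beta\big(2+(1-\beta)p\big)z^2 .\tag{13}$$
By (11), $p^2\le\rho ph/2\le\rho p/2$, which proves (a).

Next, $(1-h)^2\le1-h$ gives $V^+\le(v^+)^2+(1+\rho p-\rho ph)u^2$. Subtracting from (13),
$$V-V^+\ge p(2+\rho h/2)\,u^2+\beta\big(2+(1-\beta)p\big)z^2,\tag{14}$$
which proves (b).

Finally, $(x+y)^2\le2x^2+2y^2$ gives
$$V\le(4+2\rho p)\,u^2+2\big(1+\beta^2+\beta(1-\beta)p\big)z^2 .$$
Multiply by $\min\{\beta/2,p/4\}$. The coefficient of $u^2$ becomes at most $p+\beta\rho p\le2p$, and that of $z^2$ at most $\beta(2+(1-\beta)p)$. Comparison with (14) proves (c). ∎

Define the *energy* of a noiseless trajectory at time $t\in I_\ell$ by $E_t=V_{p_\ell}(w_t,v_t)$, using $p_1$ at time $0$. The function $V_p$ increases with $p$, and $p_\ell$ decreases with $\ell$. Hence (a)–(c) hold in every step $t$ with $V=E_{t-1}$ and $V^+=E_t$, including the first step of a stage.

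In particular, the energy never increases, and it bounds the current $w^2$ and all later values of $u^2$ and $w^2$. By (c) and $K\beta\ge8\ln K$, a complete stage $\ell$ multiplies it by at most
$$q_\ell=\max\{K^{-4},\,e^{-Kp_\ell/4}\}.$$
We define $q_{L+1}$ by the same formula, with $p_{L+1}=p_L/4$. We will also use the following consequence of $\rho\le K/32$:
$$2+\rho p\le2e^{Kp/64}\qquad(p\ge0).\tag{15}$$

### A.5 Variance Upper Bound

*Proof of Lemma 1.* A trajectory started from $(h_j,p_j)$ in stage $j$ has initial energy
$$J_j=p_j^2+(1+\rho p_j)h_j^2\le p_j(2p_j+\rho h_j^2).\tag{16}$$
Set $F_j=J_jq_{j+1}$.

*Part 1.* In stages $j$ and $j+1$, the coefficient of $u^2$ in Lemma 4(b) is at least
$$\frac{p_j}4\Big(2+\frac{\rho h_j}8\Big)=\frac{p_j(16+\rho h_j)}{32}.$$
The energy decrements sum to at most $J_j$. By (16) and (11), the sum in question is at most
$$\frac{64p_j+32\rho h_j^2}{16+\rho h_j}\le\min\Big\{4p_j,\frac{64\mu}{1-\beta}\Big\}+32h_j\le65\,\theta(\lambda).$$

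*Part 2.* If $j<L$, the energy at the end of stage $j+1$ is at most $F_j$, which gives both claims. If $j=L$, then $Kp_{L+1}\le K^2/4^L\le1$. So $q_{L+1}\ge1/2$ and $B_s^2\le J_L\le2F_L$.

*Part 3.* First consider the indices with $q_{j+1}=e^{-Kp_j/16}$. By (16), $h_j^2\le p_j^2$ and (15), we have $J_j\le2p_j^2e^{Kp_j/64}$. Since $e^{-x}\le\min\{1,1/(ex)\}$ for $x>0$ and $64/e<24$,
$$F_j\le2p_j^2\big(e^{-Kp_j/64}\big)^3\le2\min\{p_j^2,\ \tau^3/p_j\}.$$
The $p_j$ form a geometric sequence with ratio $1/4$. The terms with $p_j\le\tau$ therefore total at most $\frac{32}{15}\min\{p_1,\tau\}^2$. The terms with $p_j>\tau$ total at most $\frac83\tau^2$, and occur only if $p_1>\tau$.

The remaining indices have $q_{j+1}=K^{-4}$. This forces $Kp_j\ge64\ln K$, so they too occur only if $p_1>\tau$. By (16) and (11), $J_j\le Kp_j$. These terms thus total at most $\frac43p_1K^{-3}\le K^{-2}\le\frac15\tau^2$.

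Since $\frac{32}{15}+\frac83+\frac15=5$ and $p_1=\gamma\lambda$, part 3 follows. ∎

### A.6 Bias Upper Bound

*Proof of Lemma 2.* The trajectory started from $(1,1)$ has $E_0=2+\rho p_1$. During the first stage, Lemma 4(a) gives $a_t^2\le E_0/(1+\rho p_1/2)=2$.

All later $a_t^2$, and also $A^2$, are at most $E_K\le E_0q_1$. By (11) and (15), $E_0\le\min\{K^2,2e^{Kp_1/64}\}$, so $E_0q_1\le2$. If $Kp_1\ge16\ln K$, then $q_1=K^{-4}$ and $A^2\le E_0q_1\le K^{-2}$. ∎
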